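\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Lp}[2]{\left\|#1\right\|_{L_{#2}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the moment inequality for\\
matrix-valued U-statistics of order 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Rosenthal-type inequality of
Minsker and Wei for degenerate matrix-valued U-statistics of order 2, with
smaller constants. The proof consists of three applications of one elementary
bound for sums of independent matrices, in which a condition on the trace takes
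the place of the dimension.
\end{abstract}

\section{Introduction.}

U-statistics go back to W.~Hoeffding \cite{Hoeffding}, and an account of their
theory is given in the monograph \cite{dlPG}. Sharp moment bounds for real
degenerate kernels of order 2 are due to Gin\'e, Lata{\l}a and Zinn \cite{GLZ},
while R.~Adamczak \cite{Adamczak} treated higher orders and Banach spaces. For
kernels with values in the $d\times d$ self-adjoint matrices, Minsker and Wei
\cite[Theorem 3.1]{MW} bounded the moments of the spectral norm by three
explicit parameters; see \cite{BHI} for a recent application. The coefficients
in their bound depend on $\log d$ but not on the sample size $n$. This is the
delicate point, since matrices of size $nd$ arise in the argument.

The purpose of this note is to prove their theorem from first principles. The
original proof passes through a Khintchine inequality for the Rademacher chaos
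in Schatten norms, an eigenvalue comparison based on Schur convexity, and the
matrix Rosenthal inequality of Chen, Gittens and Tropp \cite{CGT}. None of these
is needed here. Our only concentration tool is Lemma~\ref{lem:sum}, which we
prove in full. It comes from the moment recursion of J.~Tropp \cite{Tropp},
stopped one step before its end.

Several ideas are borrowed. Iterating an inequality for linear sums goes back at
least to Haagerup and Pisier \cite{HP}, and bounding a sum of nonnegative
definite matrices in terms of itself is an argument of M.~Rudelson
\cite{Rudelson}. Both are present in \cite{MW}, from which we also take the
dilations $Q_j$ used below. Section~\ref{sec:comparison} explains what is
different and discusses later work.

\section{Notation and background material.}

We write $\mathbb H^d$ for the self-adjoint matrices in $\mathbb C^{d\times d}$,
$\preceq$ for the semidefinite order, and $\|\cdot\|$ for the spectral norm. For
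a random matrix or scalar $Y$ and $s\ge1$, put $\Lp{Y}{s}:=(\E\|Y\|^s)^{1/s}$.
By Jensen's inequality, conditional expectations do not increase this norm. The
Hermitian dilation of a rectangular matrix $A$ satisfies
\[
\mathcal D(A):=\begin{pmatrix}0&A\\A^*&0\end{pmatrix},\qquad
\mathcal D(A)^2=\diag(AA^*,A^*A),\qquad \|\mathcal D(A)\|=\|A\|.
\]

After fixing the setting in Section~\ref{sec:setup}, we state the results in
Section~\ref{sec:main} and compare them with the literature in
Section~\ref{sec:comparison}. All proofs are in Section~\ref{sec:proofs}.

\subsection{Background on U-statistics.}\label{sec:setup}

Let $X=(X_1,\dots,X_n)$ be an i.i.d.\ sample from a distribution $P$ on a
measurable space $\mathcal S$, and let $X^{(1)},X^{(2)}$ be independent copies
of $X$. The symbol $\E_k$ denotes integration over $X^{(k)}$ alone. Measurable
kernels $H_{i,j}:\mathcal S^2\to\mathbb H^d$, $1\le i\ne j\le n$, are
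\emph{permutation-symmetric} if $H_{i,j}(x,y)=H_{j,i}(y,x)$, and
\emph{degenerate} if $\E H_{i,j}(x,X_1)=\E H_{i,j}(X_1,x)=0$ for every $x$. Set
\[
h_{ij}:=H_{i,j}\big(X_i^{(1)},X_j^{(2)}\big)\quad(i\ne j),\qquad h_{ii}:=0,
\]
and let $\widetilde G:=(h_{ij})_{i,j=1}^n$ be the $nd\times nd$ matrix with
these blocks. The U-statistic and its decoupled version are
\[
U_n:=\sum_{i\ne j}H_{i,j}(X_i,X_j),\qquad U_n':=\sum_{i,j}h_{ij}.
\]

\section{Main results.}\label{sec:main}

\subsection{Sums of independent matrices.}

We start with a form of the non-commutative Khintchine inequality \cite{LPP} in
which the size of the matrices plays no role.

\begin{lemma}\label{lem:sum}
Let $r\ge1$ and $1\le s\le 2r$. Let $Y_1,\dots,Y_n$ be independent integrable
self-adjoint random matrices of any common size, and let $v\ge0$ be a random
variable such that, almost surely,
\begin{equation}\label{eq:hyp}
\Big\|\sum_jY_j^2\Big\|\le v^2\qquad\text{and}\qquad
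\tr\sum_jY_j^2\le e^r v^2 .
\end{equation}
Then
\[
\Big\|\sum_j(Y_j-\E Y_j)\Big\|_{L_s}\le4\sqrt r\,\Lp{v}{s}.
\]
\end{lemma}
\begin{proof}
See Section~\ref{sec:proof-sum}.
\end{proof}

\subsection{Moment inequality for degenerate U-statistics of order 2.}

For $q\ge1$, the three parameters of Minsker and Wei are
\[
M:=\Big(\E\max_i\Big\|\sum_jh_{ij}^2\Big\|^q\Big)^{1/(2q)},\quad
\sigma:=\Big\|\sum_{i,j}\E h_{ij}^2\Big\|^{1/2},\quad
\gamma:=\Big(\E\big\|\E_2\widetilde G\widetilde G^*\big\|^q\Big)^{1/(2q)}.
\]

\begin{theorem}\label{thm:main}
Suppose that the kernels $H_{i,j}$ are permutation-symmetric and degenerate. For
every real $q\ge1$ and $r=\max(q,\log(ed))$,
\[
\Lp{U_n}{2q}\le4\Lp{U_n'}{2q}
\le64\left[8\,r^{3/2}M+r\sigma+r\gamma\right].
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof-main}.
\end{proof}

\begin{remark}[Constants]
Theorem 3.1 of \cite{MW} is the same statement with the right-hand side
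$\frac{128}{\sqrt e}\left[16\,r^{3/2}M+r\sigma+r\gamma\right]$. It follows from
Theorem~\ref{thm:main} because $64<128/\sqrt e$.
\end{remark}

\section{Comparison with earlier proofs and bounds.}\label{sec:comparison}

The argument below departs from the one in \cite{MW} in three places.
\begin{enumerate}
\item \emph{No chaos inequality.} Minsker and Wei symmetrize in both samples,
quote a Schatten norm bound for the Rademacher chaos, and derive a spectral norm
bound from it (their Lemma 3.3). We only estimate sums of independent matrices.
Their chaos bound, with a larger constant, becomes a special case of
\eqref{eq:two} below.

\item \emph{No comparison of spectra.} To replace $\log(nd)$ by $\log d$, they
compare the eigenvalues of $\widetilde G\widetilde G^*$ and $\sum h_{ij}^2$ by
majorization, and twice split the argument into cases. Lemma~\ref{lem:sum} asks
only for a bound on the trace, and these two matrices have the same trace.

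\item \emph{No Rosenthal inequality.} They finish by applying
\cite[Theorem A.1]{CGT} to the first sample. We exchange the two samples
instead, which reduces the remaining fluctuation to one that has already been
estimated.
\end{enumerate}

The iteration method has since been developed by Bandeira, Lucca,
Nizi\'c-Nikolac and van Handel \cite{BLNvH} and by Tulsiani and Wu \cite{TW}.
These works treat polynomials of any degree rather than general kernels, and the
bounds of \cite{BLNvH} involve $\log(d+n)$. Replacing the dimension by the ratio
of trace to norm is a known idea \cite{HKZ,Minsker}, and the closest result to
Lemma~\ref{lem:sum} in this respect is the Rosenthal inequality of Jirak,
Minsker, Shen and Wahl \cite[Theorem 2.2]{JMSW}. It could be substituted for a
part of our argument. However, its constant is unspecified, and its proof
combines the matrix Bernstein inequality with effective rank, truncation and the
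Hoffmann-J{\o}rgensen inequality.

One more application of Lemma~\ref{lem:sum} replaces $\gamma$ by the matrix
analogue of the $L_2\to L_2$ norm used in \cite{GLZ}. This refinement is not
needed for Theorem~\ref{thm:main}. Assuming $M<\infty$, define an operator $T$
on the Hilbert space $\mathcal L:=L_2(P;\mathbb C^d)^n$ by
\[
(Tf)_i(x):=\sum_{j:j\ne i}\int H_{i,j}(x,y)f_j(y)\,dP(y).
\]

\begin{corollary}\label{cor:T}
Theorem~\ref{thm:main} remains true with $\|T\|$ in place of $\gamma$, and
$\|T\|\le\gamma$.
\end{corollary}
\begin{proof}
See Section~\ref{sec:proof-T}.
\end{proof}

For instance, if $H_{i,j}(x,y)=xyA_{i,j}$ and $X_1$ is real with mean $0$ and
variance $1$, then $\|T\|$ is the norm of the block matrix $(A_{i,j})$ with zero
diagonal. In \cite[Example 3]{MW} this norm is multiplied by
$\Lp{\max_i|X_i|}{2q}$. The corollary removes that factor, in line with
\cite[Theorem 2.6]{BLNvH}.

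\section{Proofs.}\label{sec:proofs}

\subsection{Tools from probability theory and linear algebra.}

We need two standard facts and include their proofs. The first is a mean value
inequality for the trace; compare \cite{MJCFT} and \cite[Fact 2.4]{Tropp}.

\begin{lemma}\label{lem:trace}
For self-adjoint matrices $A,B$ and an integer $k\ge1$,
\[
\tr\big[(A-B)(A^{2k+1}-B^{2k+1})\big]
\le\frac{2k+1}{2}\tr\big[(A-B)^2(A^{2k}+B^{2k})\big].
\]
\end{lemma}
\begin{proof}
For real numbers $a,b$, the left side equals
$(2k+1)(a-b)^2\int_0^1(ta+(1-t)b)^{2k}\,dt$, and the claim follows from the
convexity of $x^{2k}$. In general, take orthonormal eigenbases with
$Ax_i=a_ix_i$ and $By_j=b_jy_j$. Both sides are linear combinations of the
traces $\tr(A^lB^m)=\sum_{i,j}a_i^lb_j^m|x_i^*y_j|^2$. Hence the claim is the
sum of the scalar inequalities for $(a_i,b_j)$ with weights $|x_i^*y_j|^2$.
\end{proof}

The second is decoupling by a random partition; see \cite{dlPG,Vershynin}.

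\begin{lemma}\label{lem:dec}
For degenerate kernels and $s\ge1$, $\Lp{U_n}{s}\le4\Lp{U_n'}{s}$.
\end{lemma}
\begin{proof}
For $I\subseteq\{1,\dots,n\}$, let
$U_I:=\sum_{i\in I,\,j\notin I}H_{i,j}(X_i,X_j)$. Then $U_n$ is the average of
$4U_I$ over all $2^n$ sets $I$. Each $U_I$ has the same law as
$\sum_{i\in I,\,j\notin I}h_{ij}$. By degeneracy, this sum is obtained from
$U_n'$ by integrating out the variables $X_i^{(1)}$, $i\notin I$, and
$X_j^{(2)}$, $j\in I$. Therefore $\Lp{U_I}{s}\le\Lp{U_n'}{s}$.
\end{proof}

\subsection{Proofs of results in Section~\ref{sec:main}.}

\subsubsection{Proof of Lemma~\ref{lem:sum}.}\label{sec:proof-sum}

Let $(Y_j')$ be an independent copy of $(Y_j)$, let $(\eps_j)$ be i.i.d.\ random
signs independent of everything else, and put $Z:=\sum_j\eps_jY_j$ and
$V:=\sum_jY_j^2$. By Jensen's inequality and the symmetry of $Y_j-Y_j'$,
\begin{equation}\label{eq:sym}
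\Big\|\sum_j(Y_j-\E Y_j)\Big\|_{L_s}
\le\Big\|\sum_j\eps_j(Y_j-Y_j')\Big\|_{L_s}\le2\Lp{Z}{s}.
\end{equation}
Write $\E_\eps$ for the average over the signs. Flipping $\eps_j$ interchanges
$Z$ and $Z_j:=Z-2\eps_jY_j$. Using this before and after
Lemma~\ref{lem:trace}, we get for $k\ge1$
\begin{align*}
\E_\eps\tr Z^{2k+2}
&=\sum_j\E_\eps\tr\big[\eps_jY_jZ^{2k+1}\big]
=\frac14\sum_j\E_\eps\tr\big[(Z-Z_j)(Z^{2k+1}-Z_j^{2k+1})\big]\\
&\le(2k+1)\,\E_\eps\tr\big[VZ^{2k}\big]
\le(2k+1)\,v^2\,\E_\eps\tr Z^{2k}.
\end{align*}
This is the recursion of \cite{Tropp}. Running it down to $\tr Z^0$ would bring
in the dimension, so we stop at $\E_\eps\tr Z^2=\tr V\le e^rv^2$. With
$p:=\lceil r\rceil$, the AM--GM inequality gives
\[
\E_\eps\|Z\|^{2p}\le\E_\eps\tr Z^{2p}
\le1\cdot3\cdots(2p-1)\,e^rv^{2p}\le\big(pe^{r/p}v^2\big)^p.
\]
Now $1\le p/r\le2$ and $xe^{1/x}\le2\sqrt e<4$ on $[1,2]$, so $pe^{r/p}\le4r$.
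As $s\le2p$, it follows that $\E_\eps\|Z\|^s\le(2\sqrt r\,v)^s$. Take
expectations and use \eqref{eq:sym}. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}.}\label{sec:proof-main}

The first inequality is Lemma~\ref{lem:dec}. For the second we may assume
$M<\infty$. Then every $h_{ij}$ is in $L_{2q}$, and all the norms below are
finite. Let $\widetilde G_j$ be the $j$-th block column of $\widetilde G$, and
put
\[
Q_j:=\mathcal D(\widetilde G_j^*),\qquad S:=\sum_{i,j}h_{ij}^2,\qquad
W:=\sum_jQ_j^2=\diag\big(S,\widetilde G\widetilde G^*\big),\qquad
w:=\Lp{W}{q}^{1/2}.
\]
The two blocks of $W$ have the same trace and $S$ is a $d\times d$ matrix, so
\begin{equation}\label{eq:trace}
\tr W=2\tr S\le2d\,\|W\|\le e^r\|W\|.
\end{equation}
By permutation symmetry, exchanging $X^{(1)}$ and $X^{(2)}$ turns $h_{ij}$ into
$h_{ji}$ and leaves $S$ unchanged. Hence, with
$K:=\max_j\|Q_j\|=\max_j\|\sum_ih_{ij}^2\|^{1/2}$,
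\begin{equation}\label{eq:swap}
\Lp{K}{2q}=M,\qquad \Lp{S-\E_1S}{q}=\Lp{S-\E_2S}{q}.
\end{equation}

We apply Lemma~\ref{lem:sum} three times. Each time one sample is held fixed,
and the $s$-th power of the resulting bound is then integrated over that sample.

\medskip\noindent
(i) Given $X^{(2)}$, the row sums $R_i:=\sum_jh_{ij}\in\mathbb H^d$ are
independent and centered, and they add up to $U_n'$. They are the blocks of the
column $\sum_j\widetilde G_j$, so $\|\sum_iR_i^2\|=\|\sum_jQ_j\|^2$. Since
$d\le e^r$, condition \eqref{eq:hyp} holds with $v=\|\sum_jQ_j\|$, and
\[
\Lp{U_n'}{2q}\le4\sqrt r\,\Big\|\sum_jQ_j\Big\|_{L_{2q}}.
\]

\noindent
(ii) Given $X^{(1)}$, the matrices $Q_j$ are independent and centered. By
\eqref{eq:trace}, they satisfy \eqref{eq:hyp} with $v=\|W\|^{1/2}$. Thus
$\|\sum_jQ_j\|_{L_{2q}}\le4\sqrt r\,w$, and so
\begin{equation}\label{eq:two}
\Lp{U_n'}{2q}\le16\,r\,w.
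\end{equation}

\noindent
(iii) Given $X^{(1)}$, the matrices $Q_j^2$ are independent too, and
$\sum_jQ_j^4\preceq K^2W$. By \eqref{eq:trace}, they satisfy \eqref{eq:hyp} with
$v=K\|W\|^{1/2}$. The lemma with $s=q$, the Cauchy--Schwarz inequality and
\eqref{eq:swap} yield
\begin{equation}\label{eq:three}
\Lp{W-\E_2W}{q}\le4\sqrt r\,Mw.
\end{equation}

It remains to solve for $w$. Write
\[
W=\diag\big(\E S,\E_2\widetilde G\widetilde G^*\big)+(W-\E_2W)
+\diag(\E_2S-\E S,0).
\]
The $L_q$ norm of the first term is at most $\sigma^2+\gamma^2$. The norm of the
third is at most that of the second, because by \eqref{eq:swap}
\[
\Lp{\E_2S-\E S}{q}=\Lp{\E_2(S-\E_1S)}{q}\le\Lp{S-\E_1S}{q}=\Lp{S-\E_2S}{q},
\]
and $S-\E_2S$ is a diagonal block of $W-\E_2W$. Hence \eqref{eq:three} gives
$w^2\le\sigma^2+\gamma^2+8\sqrt r\,Mw$, which implies
$w\le\sigma+\gamma+8\sqrt r\,M$. Substituting this into \eqref{eq:two} proves
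the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:T}.}\label{sec:proof-T}

The kernels are measurable with respect to the square of a countably generated
$\sigma$-algebra, so we may take $\mathcal L$ separable. Lemma~\ref{lem:sum}
holds with the same proof for self-adjoint operators of finite rank on a
separable Hilbert space: once the $Y_j$ are fixed, they act on a common
finite-dimensional subspace.

Define independent random operators $T_i:\mathcal L\to\mathbb C^d$ by
$T_if:=(Tf)_i(X_i^{(1)})$. Then $T_iT_k^*=\sum_j\E_2h_{ij}h_{kj}$ is the
$(i,k)$ block of $\E_2\widetilde G\widetilde G^*$, and
$\E\sum_i\|T_if\|^2=\|Tf\|^2$. Therefore
\[
\sum_iT_iT_i^*=\E_2S,\qquad
\Big\|\sum_iT_i^*T_i\Big\|=\big\|\E_2\widetilde G\widetilde G^*\big\|,\qquad
\E\sum_iT_i^*T_i=T^*T.
\]
Jensen's inequality gives $\|T\|\le\gamma$. Moreover,
$\widehat W:=\sum_i\mathcal D(T_i)^2$ satisfies
\[
\|\widehat W\|=\|\E_2W\|,\qquad
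\|\E\widehat W\|=\max(\sigma^2,\|T\|^2),\qquad
\tr\widehat W\le2d\,\|\widehat W\|.
\]
By Jensen's inequality again, $\|\widehat W\|_{L_q}\le w^2$ and
$\Lp{\max_i\|T_i\|}{2q}\le M$. Step (iii) with $\mathcal D(T_i)$ in place of
$Q_i$ thus shows that $\|\widehat W-\E\widehat W\|_{L_q}\le4\sqrt r\,Mw$.
Together with \eqref{eq:three}, this gives
\[
w^2\le\|\widehat W\|_{L_q}+4\sqrt r\,Mw\le\sigma^2+\|T\|^2+8\sqrt r\,Mw,
\]
and we conclude from \eqref{eq:two} as before. \qed

\end{document}
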